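\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tM}{\widetilde{\mathcal{M}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}
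\DeclareMathOperator{\diag}{diag}

\title{An Exact Heavy-Tailed Algebra for\\ Rational Functions of Free Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tail algebra predicts the tail of a program's output from the tails of its inputs. The existing algebra for scalars needs independent operands and has to guess the effect of a reciprocal. We remove both restrictions for square random matrices in the limit of large dimension. Let $x_1,\dots,x_n$ be freely independent and bi-unitarily invariant, and suppose that the singular values of each $x_i$ and each $x_i^{-1}$ have power-law tails of index less than $2$. We prove that every non-constant rational function of the $x_i$, with arbitrary reuse of variables and nesting of inverses but without adjoints, has a power-law singular value tail up to constant factors. The index depends only on the expression and on the $2n$ input indices, and a shortest-path algorithm computes it. For instance, the inverse of every irreducible noncommutative polynomial, other than a multiple of a variable, has a Cauchy tail. Gaussian (circular) inputs are also allowed, outside an explicit critical case. This determines the small singular value exponent of every invertible pencil $\sum_i A_i\otimes x_i$ in circular elements. The proof rests on an exact, geodesically convex variational formula for log-determinants of rational functions.
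\end{abstract}

\section{Introduction}

Many inference algorithms work only if the tail of the target is known in advance. A Lipschitz flow, for example, cannot turn a Gaussian base distribution into a heavy-tailed one \cite{jaini}. Liang, Hodgkinson and Mahoney \cite{lhm} therefore proposed to infer tails at compile time. Their generalized Gamma algebra (GGA) attaches a tail class to each scalar variable of a probabilistic program and propagates it through the program's operations. It has two basic limitations. The operands must be independent, so a variable cannot be used twice. And the tail of $1/X$ depends on the law of $X$ near zero, which the tail of $X$ does not record; when nothing better is available, the GGA assigns a Cauchy tail. For scalars the second limitation cannot be repaired by tracking the tails of the inputs and their reciprocals: these say nothing about the tail of $1/(X-1)$.

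Heavy tails also occur in the spectra of large matrices, including the weight matrices of trained networks \cite{mm}, and the same question can be asked there. Given a program which adds, multiplies and inverts large random matrices, what is the tail of the singular value distribution of its output? For independent, unitarily invariant matrices, the large-dimension limit is described by free probability \cite{voiculescu,cmmpy}. Tails of sums and products of distinct free variables are understood \cite{hm,ks}. Inverses are harder, since they require the rate at which singular values accumulate at zero. Explicit rates were known for special models, such as matrices with a variance profile \cite{kr,kolupaiev}.

We show that in this setting there is an exact algebra which handles both reuse and inversion. Write the tail index as $2/(1+a)$ and call $a$ the \emph{type}. Any rational function can be computed by linear combinations and three kinds of step: multiply by $x_i$, multiply by $x_i^{-1}$, or solve an irreducible linear system of any other kind. For heavy-tailed inputs, charge these steps the type of $x_i$, the type of $x_i^{-1}$, and $1$, respectively. The type of the output is then the earliest time at which it can be computed, if steps run in parallel and linear combinations are free. The bulk of the input distributions plays no role.

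\textbf{Contributions.}
All results concern the limiting operators, and expressions without adjoints.
\begin{itemize}[leftmargin=*]
\item For free, bi-unitarily invariant inputs which have tail index less than $2$ and whose inverses do too, we determine the tail of every rational function up to constant factors (Theorem~\ref{thm:main}). The default reciprocal rule of the GGA becomes a theorem for irreducible polynomials (Table~\ref{tab:rules}).
\item We give an algorithm for the index. It remains exact when some or all inputs are circular, provided that certain explicit spectral radii differ from $1$ (Theorem~\ref{thm:alg}). For homogeneous functions of circular inputs no such condition is needed (Corollaries~\ref{cor:gauss} and~\ref{cor:edge}).
\item We express $\tau\log(1+r^*r)$, for every rational function $r$ of such inputs, as the value of a finite-dimensional geodesically convex problem (Theorem~\ref{thm:var}).
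\end{itemize}

\section{The Free Tail Algebra}\label{sec:algebra}

Let $\cM$ be a von Neumann algebra with a faithful normal tracial state $\tau$, and let $\tM$ be the $*$-algebra of closed, densely defined operators affiliated with it. The trace is the limit of the normalized trace of $N\times N$ matrices. An element of $\tM$ is invertible in $\tM$ exactly when it is injective. We write $f\asymp g$ if $f/g$ stays between two positive constants.

\begin{definition}
The \emph{tail} of $r\in\tM$ is $\bar F_r(u)=\tau(1_{(u,\infty)}(|r|))$, the fraction of its singular values that exceed $u$. We say that $r$ has \emph{type} $a>0$ if
\[
\bar F_r(u)\asymp u^{-2/(1+a)},\qquad u\to\infty,
\]
and that $r$ has type $0$ if it is bounded.
\end{definition}

Positive types correspond to tail indices in $(0,2)$. Type $1$ is the Cauchy tail, which is the class $\mathcal R_2$ of \cite{lhm}.

\begin{definition}
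Let $x_i=v_ih_i$ for $i=1,\dots,n$, where the $v_i$ are Haar unitaries, the $h_i\in\tM$ are positive and injective, and these $2n$ operators are $*$-free. The tuple $x$ is \emph{admissible} if each $x_i$ is of one of two kinds.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Heavy:} $x_i$ has a type $a_i>0$ and $x_i^{-1}$ has a type $b_i>0$.
\item \emph{Circular:} $h_i$ has a quarter-circle law, of any scale. Here $a_i=0$ and $b_i=1$.
\end{enumerate}
\end{definition}

Operators of the form $v_ih_i$ are called $R$-diagonal. They are the limits of bi-unitarily invariant matrices. A circular element is the limit of a complex Ginibre matrix, and the quotient of two free circular elements is heavy with $a_i=b_i=1$.

A \emph{rational expression} $\sR$ is built from the variables and complex constants by addition, multiplication and inversion. It is \emph{defined at $x$} if every subexpression that is inverted is invertible in $\tM$. This does not depend on the admissible tuple $x$ (Proposition~\ref{prop:closed}), and we consider only such expressions.

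\begin{theorem}\label{thm:main}
Let $x$ be admissible with every $x_i$ heavy, and let $r=\sR(x)$. Either $r$ is a scalar, in which case we put $a(r)=0$, or there is $a(r)>0$ such that
\[
\bar F_r(u)\asymp u^{-2/(1+a(r))},\qquad u\to\infty .
\]
The number $a(r)$ depends only on $\sR$ and on $(a_i,b_i)_{i\le n}$. It is a combination of $1$, the $a_i$ and the $b_i$ with non-negative integer coefficients. It is computed by Algorithm~\ref{alg:main} and obeys Table~\ref{tab:rules}.
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lp{0.7\textwidth}}
\toprule
\textbf{Scalars} & $a(\lambda r+\mu)=a(r)$ for $\lambda,\mu\in\C$ with $\lambda\ne0$.\\
\textbf{Addition} & $a(r+r')\le\max\{a(r),a(r')\}$, with equality if $a(r)\neq a(r')$.\\
\textbf{Multiplication} & $a(rr')\le a(r)+a(r')$.\\
\textbf{Words} & If $r$ is a linear combination of reduced words in the $x_i^{\pm1}$, then $a(r)$ is the largest length of a word that occurs, where $x_i$ has length $a_i$ and $x_i^{-1}$ has length $b_i$.\\
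\textbf{Reciprocal} & $a(f^{-1})=1$ if $f$ is an irreducible noncommutative polynomial and is not a scalar multiple of a variable.\\
\textbf{One variable} & If $r\in\C(x_i)$ has a pole of order $m_z\ge0$ at $z\in\C\cup\{\infty\}$, then $a(r)=\max\{a_im_\infty,\ b_im_0,\ \max_{z\ne0,\infty}m_z\}$.\\
\bottomrule
\end{tabular}
\caption{\textbf{The free tail algebra} for heavy inputs. The operands $r$ and $r'$ may share variables. Algorithm~\ref{alg:main} gives the exact value where a rule is an inequality.}
\label{tab:rules}
\end{table}

\paragraph{Gaussian inputs.}
A bounded input has a spectral edge, so the scale of the input matters. Away from finitely many scales, the only possible tail indices are $1,\frac23,\frac24,\frac25,\dots$.

\begin{corollary}\label{cor:gauss}
Let $x$ be admissible with every $x_i$ circular. For all but finitely many $\lambda>0$, the operator $\sR(\lambda x)$ has a non-negative integer type, which is computed by Algorithm~\ref{alg:main}. If $\sR$ is homogeneous, meaning that $\sR(\lambda x)=\lambda^d\sR(x)$ for some $d$ and all $\lambda>0$, then $\sR(x)$ has this type.
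\end{corollary}

\paragraph{Small singular values.}
Since inverses are allowed, the algebra also describes the spectrum near zero.

\begin{corollary}\label{cor:edge}
Let $x$ be admissible and let $B$ be a square matrix which is invertible over $\tM$. Suppose either that all $x_i$ are heavy and the entries of $B$ are polynomials in $x$, or that all $x_i$ are circular and $B=\sum_iA_i\otimes x_i$ for complex matrices $A_i$. Then every entry of $B^{-1}$ has a type, which in the second case is an integer. If the largest of these types is $a>0$, then
\[
(\Tr\otimes\tau)\big(1_{[0,s]}(|B|)\big)\asymp s^{2/(1+a)},\qquad s\to0 .
\]
If $a=0$, then $B$ has a bounded inverse.
\end{corollary}

\section{Implementation}\label{sec:impl}

From now on, $x$ is any admissible tuple. All proofs are in the appendices.

\subsection{Programs as linear systems}

A \emph{system} consists of finite-dimensional complex vector spaces $V,E_1,\dots,E_n$ and linear maps $p_i,q_i:E_i\to V$. One should think of $V$ as a space of unknowns, subject to the equations $x_i\cdot p_ie=q_ie$ for $e\in E_i$. A \emph{subsystem} consists of subspaces $V'$ and $E_i'$ with $p_iE_i'+q_iE_i'\subset V'$. Quotients and morphisms are defined in the evident way. The number
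\[
\delta=\dim V-\sum_i\dim E_i
\]
is additive over a subsystem and its quotient. A system is \emph{balanced} if $\delta=0$ and every subsystem has $\delta\ge0$. A nonzero balanced system is \emph{simple} if every nonzero proper subsystem has $\delta>0$. These are the semistable and stable representations of King \cite{king}. A balanced system has a composition series with simple factors, which are unique up to order and isomorphism.

A finite-dimensional subspace $\cU\subset\tM$ defines a system by
\[
V=\cU,\qquad E_i(\cU)=\{e\in\cU:x_ie\in\cU\},\qquad p_ie=e,\qquad q_ie=x_ie .
\]
We call $\cU$ \emph{closed} if $1\in\cU$ and $\delta(\cU)=1$.

\begin{proposition}\label{prop:closed}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every nonzero finite-dimensional $\cU\subset\tM$ has $\delta(\cU)\ge1$.
\item Sums and intersections of closed subspaces are closed, and $E_i$ commutes with both operations. If $\cW'\subset\cW$ are closed, then $\cW/\cW'$ is balanced. Its subsystems with $\delta=0$ correspond to the closed subspaces between $\cW'$ and $\cW$.
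\item Every value $r=\sR(x)$ lies in a closed subspace $\cW$, and is invertible unless it is zero. Whether $\sR$ is defined at $x$ does not depend on $x$. The system $\cW$, with its marked vectors $1$ and $r$, can be chosen to be the same up to isomorphism for all admissible $x$.
\end{enumerate}
\end{proposition}

The proof builds $\cW$ along the syntax tree of $\sR$. If $r\in\cW$ and $r'\in\cW'$ are nonzero, then $r+r'\in\cW+\cW'$, $rr'\in\cW r'+\cW'$ and $r^{-1}\in\cW r^{-1}$.

\subsection{Compile-time static analysis}

Two simple systems have $\dim V=\dim E_i=1$ and a vanishing map. The system $\sP_i$ has $p_i=0$ and represents multiplication by $x_i$. The system $\sQ_i$ has $q_i=0$ and represents multiplication by $x_i^{-1}$. In every other simple system all $p_i$ and $q_i$ are injective, because a kernel vector would span a copy of $\sP_i$ or $\sQ_i$. We call these other systems \emph{regular}.

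Let $\sigma$ be regular. Suppose that $x_i$ is circular whenever $E_i\neq0$, and that $(e_i)_i\mapsto\sum_iq_ie_i$ is a bijection $\bigoplus_iE_i\to V$. Define $A_i\in\operatorname{End}V$ by $A_i(\sum_jq_je_j)=p_ie_i$, and let $\varrho(\sigma)$ be the spectral radius of
\[
Z\mapsto\sum_{i:E_i\ne0}\tau(h_i^2)\,A_i^*ZA_i .
\]
For all other regular systems put $\varrho(\sigma)=\infty$. We call $\sigma$ \emph{critical} if $\varrho(\sigma)=1$. The remaining simple systems have the weights
\[
\wt(\sP_i)=a_i,\qquad \wt(\sQ_i)=b_i,\qquad
\wt(\sigma)=\begin{cases}1&\text{if }\varrho(\sigma)>1,\\ 0&\text{if }\varrho(\sigma)<1.\end{cases}
\]
If all inputs are heavy, then no system is critical and every regular system has weight $1$.

\begin{algorithm}[h]
\caption{Tail inference for a rational function}\label{alg:main}
\KwData{a closed subspace $\cW$ such that $\cW/\C$ has no critical factor}
\KwResult{a number $a(r)$ for every $r\in\cW$}
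$\cW_0\gets\C$;\quad $t_0\gets0$;\quad $k\gets0$\;
\While{$\cW_k\ne\cW$}{
$k\gets k+1$\;
among all $j<k$ and all closed $\cU$ with $\cW_j\subset\cU\subset\cW$, $\cU/\cW_j$ simple and $\cU\not\subset\cW_{k-1}$, choose a pair minimizing $t_j+\wt(\cU/\cW_j)$\;
$t_k\gets t_j+\wt(\cU/\cW_j)$;\quad $\cW_k\gets\cW_{k-1}+\cU$\;
}
\Return{$a(r)=t_k$, where $k$ is least with $r\in\cW_k$}
\end{algorithm}

Algorithm~\ref{alg:main} is Dijkstra's algorithm on the lattice of closed subspaces. It uses only the abstract system and the weights. If the constants in $\sR$ and the circular variances are algebraic and the types are rational, then each step, and the construction of $\cW$, is a problem in the first-order theory of the reals. The procedure is then effective.

\begin{theorem}\label{thm:alg}
Let $x$ be admissible, and let $\cW$ be a closed subspace such that $\cW/\C$ has no critical composition factor. Then every $r\in\cW$ has the type $a(r)$ returned by Algorithm~\ref{alg:main}.
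\end{theorem}

\subsection{A variational formula}

The link between systems and spectra is an exact identity. For $\kappa>0$ let
\[
\gamma_i(\kappa)=\tau\Big(\frac{\kappa h_i^2}{1+\kappa h_i^2}\Big),\qquad
\zeta_i(\kappa)=\frac{\gamma_i(\kappa)}{\kappa(1-\gamma_i(\kappa))}.
\]
There is a probability measure $\nu_i$ on $\R$ with
\begin{equation}\label{eq:nu}
\nu_i\big((\log\zeta_i(\kappa),\infty)\big)=\gamma_i(\kappa);
\end{equation}
see Lemma~\ref{lem:radial}. By \cite{hl,hs} it is the law of $\log|z|^2$ under the Brown measure of $x_i$, although we do not use this fact.

A \emph{metric} $\Gamma$ on a system is a positive definite Hermitian form $|\cdot|_\Gamma^2$ on $V$. It induces the forms $S_i(e)=|p_ie|_\Gamma^2$ and $T_i(e)=|q_ie|_\Gamma^2$ on $E_i$. For balanced systems and for subspaces of $\tM$ we have $S_i+T_i>0$. Define the \emph{energy}
\begin{equation}\label{eq:energy}
\begin{aligned}
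\cE(\Gamma)&=\sum_i\int\Lambda_y(S_i,T_i)\,\nu_i(\dd y)-\log\det\Gamma,\\
\Lambda_y(S,T)&=\min\{\log\det Z:\ Z\ge e^yS,\ Z\ge T\}.
\end{aligned}
\end{equation}
Determinants are taken in fixed bases; changing the bases adds a constant. A metric on a closed subspace is \emph{normalized} if $|1|_\Gamma=1$. Its \emph{excess} is $\cX(\Gamma)=\cE(\Gamma)-\inf\cE$, where the infimum is over normalized metrics and is finite by Lemma~\ref{lem:split}.

\begin{theorem}\label{thm:var}
Let $x$ be admissible, let $\cW$ be closed, and let $r_1,\dots,r_J\in\cW$. Then
\[
\tau\log\Big(1+\sum_jr_j^*r_j\Big)=\inf_{\Gamma\ \mathrm{normalized}}\Big\{\log\Big(1+\sum_j|r_j|_\Gamma^2\Big)+\cX(\Gamma)\Big\}.
\]
\end{theorem}

Informally, $\Gamma$ is the Gram matrix of the vectors $w\xi$, $w\in\cW$, for a random unit vector $\xi\in\C^N$, and $N\cX(\Gamma)$ is the cost of keeping those vectors short. We prove Theorem~\ref{thm:alg} by showing that, with excess of order $\eps$, the smallest possible value of $|r|_\Gamma^2$ is of order $\eps^{-a(r)}$.

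\section{Theoretical Examples}\label{sec:examples}

The inputs are heavy in the first three examples and circular in the last.

\begin{example}[Cauchy tails]
The polynomials $x_1+x_2$, $1-x_2x_1$ and $x_1x_2-x_2x_1$ are irreducible. Their inverses therefore have tail index exactly $1$, however large or small the positive types $a_i$ and $b_i$ are.
\end{example}

\begin{example}[Cancellation]
The multiplication rule bounds the type of $x_2(1-x_1x_2)^{-1}x_1$ by $a_1+a_2+1$. This function equals $(1-x_2x_1)^{-1}-1$, so its type is $1$. The construction of $\cW$ detects every such identity.
\end{example}

\begin{example}[A shared weight matrix]
Consider $k$ implicit linear layers with the same weights, $r=\prod_{j\le k}(z_j-x_1)^{-1}$, where $z_j\neq0$. If the $z_j$ are distinct, the tail index is $1$ at every depth. If they are equal, it is $2/(k+1)$. In general it is $2/(m+1)$, where $m$ is the largest multiplicity.
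\end{example}

\begin{example}[The Gaussian resolvent]\label{ex:res}
Let $x_1$ be circular with variance $1$, and let $r=(z-x_1)^{-1}$ with $z\ne0$. The span of $1$ and $r$ is closed, and its only factor has $\varrho=|z|^{-2}$. So $r$ has type $1$ for $|z|<1$ and is bounded for $|z|>1$. This agrees with the classical equation
\[
\frac1m=\eta+m+\frac{|z|^2}{\eta+m},\qquad m=\tau\Big(\frac{\eta}{\eta^2+|z-x_1|^2}\Big),
\]
which gives $m\to\sqrt{1-|z|^2}$ as $\eta\to0$ when $|z|<1$. At $|z|=1$ it gives $m\sim\eta^{1/3}$, which corresponds to tail index $4/3$. Thus the exceptional scales in Corollary~\ref{cor:gauss} do occur.
\end{example}

\section{Related Work}

\textbf{Tail algebras.}
The idea of treating tails as types to be inferred from a program is due to Liang, Hodgkinson and Mahoney \cite{lhm}. In free probability, Hazra and Maulik \cite{hm} treat tails of sums, and Ko{\l}odziejek and Szpojankowski \cite{ks} treat products through the $S$-transform. These results give sharp asymptotics and cover all tail indices, but they need free operands. For free operands, additivity of types under multiplication reflects the multiplicativity of the $S$-transform.

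\textbf{Rational functions of free variables.}
Mai, Speicher and Yin \cite{msy} showed that sufficiently regular tuples generate the free field. Arizmendi, C\'ebron, Speicher and Yin \cite{acsy} showed that the atoms of a rational function of free normal variables are determined by the atoms of the inputs. Theorem~\ref{thm:main} is a universality statement of this kind for exponents. Proposition~\ref{prop:closed} is a variant of such results, which we prove because our inputs are unbounded and not normal. Closed subspaces are a form of the linear representations of Cohn and Reutenauer \cite{cr}. Collins et al.\ \cite{cmmpy} prove convergence of spectral measures for rational functions of random matrices, and Miyagawa \cite{miyagawa} studies spectra of polynomials in circular and semicircular variables.

\textbf{Singularity exponents.}
Algebraicity theorems \cite{ss,anderson} show that polynomials in semicircular variables, and in other bounded variables with algebraic Cauchy transforms, have rational singularity exponents. They do not give a formula for the exponent, and they do not apply to an arbitrary bulk. The closest explicit results that we know of are those of Kr\"uger and Renfrew \cite{kr} and Kolupaiev \cite{kolupaiev}, for Hermitian matrices with independent entries and a block variance profile. In \cite{kr} the exponent is read off from a longest chain of blocks in the zero pattern. Algorithm~\ref{alg:main} carries this chain idea over to our setting, where a variable may occur in many places and there need not be any zero pattern.

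\textbf{Determinants and capacity.}
Mai and Speicher \cite{ms} express the Fuglede--Kadison determinant of a matrix-valued semicircular element through the capacity of Gurvits \cite{gurvits,ggow}. The energy \eqref{eq:energy} is a capacity functional of that kind when every $\nu_i$ is the logistic law. Formulas in the same spirit occur for the Bethe permanent \cite{vontobel} and in Austin's work on entropy and determinants \cite{austin}, and they guided ours. The analytic input to our proof is operator-valued subordination \cite{bms}.

\section{Conclusion}

For free, bi-unitarily invariant inputs with positive types at zero and at infinity, the tail index of every adjoint-free rational function is determined by the expression and the input types, and can be computed without sampling. Several cases remain open.
\begin{itemize}[leftmargin=*]
\item Adjoints require different rules. For example, $x_i^*x_i$ has type $2a_i+1$ for a heavy input, which exceeds the multiplication bound.
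\item We do not treat critical factors, unbounded inputs of tail index at least $2$, or general bounded inputs such as Haar unitaries.
\item Our estimates hold up to constants and in the infinite-dimensional limit. We prove nothing about the largest singular value at finite $N$.
\item We give no bound on the running time of Algorithm~\ref{alg:main}. Algorithms for noncommutative rank \cite{ggow} suggest that a polynomial bound may be possible.
\end{itemize}

\newpage
\appendix
\begin{center}\Large\bf APPENDIX\end{center}

\section{The Energy of a System}

\subsection{The radial law}

\begin{lemma}\label{lem:radial}
Equation \eqref{eq:nu} defines a probability measure $\nu_i$ with a positive continuous density on an open interval $I_i$ and no mass elsewhere. We have $I_i=\R$ if $x_i$ is heavy, and $I_i=(-\infty,\log\tau(h_i^2))$ if $x_i$ is circular. As $Y\to\infty$,
\[
\nu_i((-\infty,-Y))\asymp e^{-Y/b_i},\qquad\text{and for heavy }x_i,\qquad \nu_i((Y,\infty))\asymp e^{-Y/a_i}.
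\]
\end{lemma}

\begin{proof}
Drop the index $i$. The function $\gamma$ increases from $0$ to $1$ with positive derivative. The number $\zeta(\kappa)$ is the mean of $h^2$ under its law tilted by $(1+\kappa h^2)^{-1}$. So $\zeta'(\kappa)$ is minus the covariance of $h^2$ and $h^2/(1+\kappa h^2)$ under the tilted law. This is negative because $h$ is not constant.

Integration by parts gives $1-\gamma\asymp\kappa^{-1/(1+b)}$ as $\kappa\to\infty$, and hence $\zeta\asymp(1-\gamma)^b$. For heavy $x$ it also gives $\gamma\asymp\kappa^{1/(1+a)}$ as $\kappa\to0$, and hence $\zeta\asymp\gamma^{-a}$. For circular $x$ we have $\zeta\to\tau(h^2)$ as $\kappa\to0$.
\end{proof}

\subsection{The function \texorpdfstring{$\Lambda_y$}{Lambda}}

For a form $Z\ge0$ on $E$ and a subspace $F$, let $Z/F$ be the quotient form, obtained by minimizing $Z$ over each coset. Restriction and quotient are monotone in $Z$, and $\det Z=\det(Z|_F)\det(Z/F)$ in compatible bases.

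Let $S,T\ge0$ with $S+T>0$. Choose a basis $(e_j)$ orthogonal for both forms. If $F$ is spanned by the $e_j$ with $e^yS(e_j)\ge T(e_j)$, then every $Z$ in \eqref{eq:energy} satisfies $\det Z\ge\det(e^yS|_F)\det(T/F)$. A diagonal $Z$ attains this bound. So in this basis
\begin{equation}\label{eq:diag}
\Lambda_y(S,T)=\sum_j\log\max\{e^yS(e_j),T(e_j)\}.
\end{equation}
We call $y_j=\log(T(e_j)/S(e_j))\in[-\infty,\infty]$ the \emph{exponents} of $(S,T)$. Put $\Phi_i=\int\Lambda_y\,\nu_i(\dd y)$, and let $\nu_0$ be the logistic law, with density $e^y/(1+e^y)^2$.

\begin{lemma}\label{lem:Lambda}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $0\le\log\det(e^yS+T)-\Lambda_y(S,T)\le\dim E\cdot\log2$ and $\int\Lambda_y(S,T)\,\nu_0(\dd y)=\log\det(S+T)$. The function $\Phi_i(S,T)-\log\det(S+T)$ is bounded and continuous on $\{S,T\ge0,\ S+T>0\}$.
\item Except at finitely many $y$, the derivative $\partial_y\Lambda_y(S,T)$ is the number of positive eigenvalues of $e^yS-T$.
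\item $\Phi_i$ is continuously differentiable where $S,T>0$. In the basis $(e_j)$,
\[
\dd\Phi_i=\sum_j\Big(g_j\frac{\dd S(e_j)}{S(e_j)}+(1-g_j)\frac{\dd T(e_j)}{T(e_j)}\Big),\qquad g_j=\nu_i((y_j,\infty)).
\]
\item If all $p_i,q_i$ are injective and $H\ge0$, then $\Tr(H\Gamma)+\cE(\Gamma)$ is geodesically convex. So each of its critical points is a global minimum.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims of (a), and (b), follow from \eqref{eq:diag} and the identity $\int\max\{y,z\}\,\nu_0(\dd y)=\log(1+e^z)$. If $\theta_j\in[0,1]$ are the eigenvalues of $(S+T)^{-1}S$, then
\[
\Lambda_y-\log\det(S+T)=\sum_j\log\max\{e^y\theta_j,1-\theta_j\}.
\]
Each term has absolute value at most $|y|+\log2$, and $\nu_i$ has a first moment. This completes (a).

For (c), write $\Phi_i=\log\det S+\Tr f(S^{-1/2}TS^{-1/2})$, where $f(t)=\int\max\{y,\log t\}\,\nu_i(\dd y)$. The function $f$ is $C^1$, with $tf'(t)=\nu_i((-\infty,\log t))$.

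For (d), recall that the geodesic midpoint of two positive definite matrices is their geometric mean $\#$. It is monotone, it is at most the arithmetic mean, it averages $\log\det$, and it satisfies Ando's inequality $p^*(\Gamma\#\Gamma')p\le(p^*\Gamma p)\#(p^*\Gamma'p)$ \cite[Chapters 4 and 6]{bhatia}. So if $Z$ and $Z'$ are feasible in \eqref{eq:energy} for $\Gamma$ and $\Gamma'$, then $Z\#Z'$ is feasible for $\Gamma\#\Gamma'$. This gives midpoint convexity, and continuity gives convexity.
\end{proof}

\subsection{Simple systems}

\begin{lemma}\label{lem:simple}
Let $\sigma$ be simple, with energy $\cE_\sigma$ and a fixed reference metric.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\cE_\sigma$ is invariant under scaling, and $\cE_\sigma(\Gamma)\ge\log(\lambda_{\max}(\Gamma)/\lambda_{\min}(\Gamma))-C$. In particular its sublevel sets are compact modulo scaling, and its minimum is attained.
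\item If $\sigma$ is regular and $\varrho(\sigma)>1$, then at every minimizer all exponents of $(S_i,T_i)$ lie in $I_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Scale invariance follows from $\delta=0$. By Lemma~\ref{lem:Lambda}(a) we may replace $\Phi_i$ by $\log\det(S_i+T_i)$. Fix an orthonormal frame of $V$, and let $V_k$ be the span of its first $k$ vectors, for $0\le k\le m=\dim V$. Put
\[
d_i(k)=\dim\{e\in E_i:\ p_ie,\ q_ie\in V_k\}.
\]
Consider the matrix of the injective map $(p_i,q_i):E_i\to V^2$. It has two rows for each frame vector, and the rows with index greater than $k$ have rank $\dim E_i-d_i(k)$. So it has a nonzero maximal minor which uses $d_i(k)-d_i(k-1)$ rows of index $k$, for every $k$. This minor is bounded away from zero for nearby frames.

Suppose that $\Gamma$ is diagonal in such a nearby frame, with eigenvalues $\lambda_1\le\dots\le\lambda_m$. The Cauchy--Binet formula and summation by parts give
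\[
\cE_\sigma(\Gamma)\ge\sum_{k=1}^{m-1}\Big(k-\sum_id_i(k)\Big)\log\frac{\lambda_{k+1}}{\lambda_k}-C .
\]
Each coefficient is at least $1$, since $\sigma$ is simple. The set of frames is compact, so the resulting bound holds with a uniform $C$.

(b) Let $\Gamma$ be a minimizer, and use it as the inner product on $V$. Choose bases $(e_{ij})_j$ of the $E_i$ as in \eqref{eq:diag}, with exponents $y_{ij}$. Let $\hat p_{ij}$ and $\hat q_{ij}$ be the unit vectors along $p_ie_{ij}$ and $q_ie_{ij}$. By Lemma~\ref{lem:Lambda}(c),
\[
\sum_{i,j}\big(g_{ij}\,\hat p_{ij}\hat p_{ij}^*+(1-g_{ij})\,\hat q_{ij}\hat q_{ij}^*\big)=1,\qquad g_{ij}=\nu_i((y_{ij},\infty))\in[0,1).
\]
We must show that no $g_{ij}$ vanishes. If $g_{ij}=0$, then testing the identity on $\hat q_{ij}$ shows that this vector is orthogonal to every other $\hat q$, and to every $\hat p$ whose coefficient is positive. Let $V'$ be the orthogonal complement of all $\hat q_{ij}$ with $g_{ij}=0$. Then $V'$ and the spans of the $e_{ij}$ with $g_{ij}>0$ form a subsystem with $\delta=0$.

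So if one $g_{ij}$ vanishes, all do. In that case only circular inputs occur, the $\hat q_{ij}$ form an orthonormal basis, and $\tau(h_i^2)S_i\le T_i$. This says that $\sum_i\tau(h_i^2)A_i^*A_i\le1$. Hence $\varrho(\sigma)\le1$, a contradiction.
\end{proof}

\section{Subordination and Closed Subspaces}

Write $\E=\mathrm{id}\otimes\tau$ on matrices over $\cM$, and $G_X(b)=\E(b-X)^{-1}$. We use the following theorem of Belinschi, Mai and Speicher \cite{bms}. Let $X$ and $Y$ be bounded self-adjoint $d\times d$ matrices whose entries lie in two free subalgebras. Then there is a unique pair of analytic maps $\omega_1,\omega_2$ on $\{b\in M_d(\C):\operatorname{Im}b>0\}$ such that $\operatorname{Im}\omega_j(b)\ge\operatorname{Im}b$ and
\[
G_{X+Y}(b)=G_X(\omega_1(b))=G_Y(\omega_2(b)),\qquad \omega_1(b)+\omega_2(b)=b+G_{X+Y}(b)^{-1}.
\]
By induction, for a sum $X=\sum_jX_j$ of finitely many free terms and $G=G_X(b)$, there are $\omega_j$ with
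\begin{equation}\label{eq:sub}
\operatorname{Im}\omega_j\ge\operatorname{Im}b,\qquad G=G_{X_j}(\omega_j),\qquad G^{-1}-b=\sum_j(G^{-1}-\omega_j).
\end{equation}

Given a basis of $\cU\subset\tM$, arranged as a column $w$ of length $m$, we identify a metric with the matrix $\Gamma$ such that $|\xi w|_\Gamma^2=\xi\Gamma\xi^*$ for row vectors $\xi$.

\begin{lemma}\label{lem:sub}
Every nonzero finite-dimensional $\cU\subset\tM$ has $\delta(\cU)\ge1$. Suppose that $\cU$ is closed, and let $\hat w=w(w^*w)^{-1/2}$. Then for every matrix $H>0$,
\[
\Gamma_H=\E\big[\hat w(\hat w^*H\hat w)^{-1}\hat w^*\big]
\]
is positive definite and minimizes $\Tr(H\Gamma)+\cE(\Gamma)$.
\end{lemma}

\begin{proof}
We discard the indices with $E_i(\cU)=0$; if none remain, the lemma is immediate. Let $n_i=\dim E_i(\cU)$. Choose $n_i\times m$ matrices $P_i,Q_i$ such that $P_iw$ is a basis of $E_i(\cU)$ and $Q_iw=x_iP_iw$. Both have full row rank. Enlarge $\cM$ by new free Haar unitaries $u_i$, and let $L$ be the matrix with row blocks
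\[
Q_i\otimes u_i-P_i\otimes u_ix_i .
\]
Then $Lw=0$. The operators $u_i$ and $u_ix_i=(u_iv_i)h_i$, over all $i$, are $*$-free, and each has a distribution invariant under multiplication by a phase. For $\eta>0$ put
\[
\Gamma=\E(H+\eta^{-1}L^*L)^{-1},\qquad
\Theta_i=\text{the $i$th diagonal block of }\E(\eta+LH^{-1}L^*)^{-1}.
\]

\emph{Step 1: the subordination equations.} We claim that there are matrices $M_i,M_i'\ge H$ and $N_i,N_i'\ge\eta$ with
\begin{equation}\label{eq:sum}
\Gamma^{-1}-H=\sum_i(2\Gamma^{-1}-M_i-M_i'),\qquad \Theta_i^{-1}-\eta=2\Theta_i^{-1}-N_i-N_i',
\end{equation}
and such that both $(A,h,M,N)=(P_i,h_i,M_i,N_i)$ and $(A,h,M,N)=(Q_i,1,M_i',N_i')$ satisfy
\begin{equation}\label{eq:edge}
\Gamma=\E(M+A^*N^{-1}A\otimes h^2)^{-1},\qquad \Theta_i=\E(N+AM^{-1}A^*\otimes h^2)^{-1}.
\end{equation}

First let the $h_i$ be bounded. Apply \eqref{eq:sub} to
\[
X=\begin{pmatrix}0&L^*\\L&0\end{pmatrix},\qquad b=\mathrm i\diag(H,\eta),
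\]
with one summand for each $u_i$ and one for each $u_ix_i$. Conjugation by a unitary which is scalar on each block of $\C^m\oplus\bigoplus_i\C^{n_i}$ preserves the joint distribution of the summands. So does a change of sign. By uniqueness, the subordination maps commute with these conjugations and with $b\mapsto-b^*$. Hence $G$ and all $\omega_j$ are block diagonal and skew-Hermitian. In particular $G=-\mathrm i\diag(\Gamma,\Theta_1,\dots,\Theta_n)$. A summand with index $i$ touches only the blocks $\C^m$ and $\C^{n_i}$, and $\omega_j=G^{-1}$ on the others. Calling its two relevant blocks $\mathrm iM$ and $\mathrm iN$ turns \eqref{eq:sub} into \eqref{eq:sum} and \eqref{eq:edge}.

In general, replace $h_i$ by $\min\{h_i,R\}$ and let $R\to\infty$ with $\eta$ fixed. The resolvents are uniformly bounded and change by operators whose rank tends to zero. So the corresponding matrices converge to $\Gamma>0$ and $\Theta_i>0$. By \eqref{eq:edge} we have $H\le M\le\Gamma^{-1}$ and $\eta\le N\le\Theta_i^{-1}$ for each $R$. Thus $M$ and $N$ converge along a subsequence, and the equations pass to the limit by dominated convergence.

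\emph{Step 2: solving \eqref{eq:edge}.} Put
\[
\tilde A=\Theta_i^{1/2}A,\qquad \tilde N=\Theta_i^{1/2}N\Theta_i^{1/2},\qquad K=\tilde N^{-1/2}\tilde AM^{-1/2},\qquad \kappa=KK^*>0 .
\]
Let $\gamma(\cdot)$ and $\zeta(\cdot)$ be the functions associated with $h$; for $h=1$ we have $\zeta\equiv1$. The second equation in \eqref{eq:edge} says that $\tilde N=1-g$, where $g=\gamma(\kappa)$. The first says that $\Gamma=M^{-1/2}(1-\gamma(K^*K))M^{-1/2}$. Therefore
\[
\tilde A\Gamma\tilde A^*=\kappa(1-g)^2=\frac{g(1-g)}{\zeta(\kappa)},\qquad
\Gamma^{-1}-M=\tilde A^*\frac{\zeta(\kappa)}{1-g}\tilde A=\tilde A^*g\,(\tilde A\Gamma\tilde A^*)^{-1}\tilde A .
\]
Write $\tilde S_i=\tilde P_i\Gamma\tilde P_i^*$ and $\tilde T_i=\tilde Q_i\Gamma\tilde Q_i^*$. Together with \eqref{eq:sum}, we obtain matrices $g_i=\gamma_i(\kappa_i)$ and $0<g_i'<1$ with
\begin{gather}
\tilde S_i=\frac{g_i(1-g_i)}{\zeta_i(\kappa_i)},\qquad \tilde T_i=g_i'(1-g_i'),\qquad g_i+g_i'=1-\eta\Theta_i,\label{eq:local}\\
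\Gamma^{-1}=H+\sum_i\big(\tilde P_i^*g_i\tilde S_i^{-1}\tilde P_i+\tilde Q_i^*g_i'\tilde T_i^{-1}\tilde Q_i\big).\label{eq:stat}
\end{gather}

\emph{Step 3: the limit $\eta\downarrow0$.} The matrix $\Gamma$ decreases to $\Gamma_0=H^{-1/2}\E[\Pi]H^{-1/2}$, where $\Pi$ projects onto the kernel of $LH^{-1/2}$. This kernel contains the range of $H^{1/2}w$. So $\xi\Gamma_0\xi^*=0$ implies $\xi w=0$, and hence $\Gamma_0>0$.

Since $\tilde T_i\le\frac14$, we have $\Theta_i\le\frac14(Q_i\Gamma_0Q_i^*)^{-1}$. Thus $\Theta_i$ increases to a finite limit. Now $\sum_i\Tr(\eta\Theta_i)$ tends to the von Neumann dimension of $\ker L^*$, which must therefore be zero. It follows that
\[
\Tr\E[\Pi]=m-\sum_in_i=\delta(\cU).
\]
This integer is positive, which proves the first claim.

If $\cU$ is closed, then $w$ is injective and $\Pi$ has trace $1$. So $\Pi$ is the range projection of $H^{1/2}w$, and $\Gamma_0=\Gamma_H$. The limit of $\tilde T_i$ is positive definite, so along a subsequence $g_i'$ converges to a matrix with spectrum in $(0,1)$. Then $g_i$ and $\kappa_i=\gamma_i^{-1}(g_i)$ converge too. In the limit, \eqref{eq:local} shows that $g_i'=1-g_i$, that $g_i,\tilde S_i,\tilde T_i$ commute, and that $\tilde S_i^{-1}\tilde T_i=\zeta_i(\kappa_i)$. The matrices $\tilde S_i,\tilde T_i$ represent the forms $S_i,T_i$ in another basis of $E_i$. By \eqref{eq:nu} and Lemma~\ref{lem:Lambda}(c), equation \eqref{eq:stat} now says that $\Gamma_H$ is a critical point of $\Tr(H\Gamma)+\cE(\Gamma)$. Lemma~\ref{lem:Lambda}(d) finishes the proof.
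\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
Part (i) is in Lemma~\ref{lem:sub}. It implies that every nonzero subsystem of a subspace of $\tM$ has $\delta\ge1$.

(ii) The operation $E_i$ commutes with intersections, and $E_i(\cU+\cU')\supset E_i(\cU)+E_i(\cU')$. Hence
\[
\delta(\cU+\cU')+\delta(\cU\cap\cU')\le\delta(\cU)+\delta(\cU').
\]
If $\delta(\cU)=\delta(\cU')=1$ and $\cU\cap\cU'\neq0$, then (i) forces both terms on the left to equal $1$, and the inclusions to be equalities. Next, a subsystem of $\cW/\cW'$ lifts to a subsystem of $\cW$ containing $\cW'$, whose $\delta$ is larger by $1$. With (i), this gives the statements about $\cW/\cW'$.

(iii) Let $r\ne0$ lie in a closed $\cW$, and suppose that $re=0$ for a nonzero projection $e$. The map $v\mapsto ve$ is a morphism of systems. Its kernel contains $r$ and its image contains $e$, so both have $\delta\ge1$. This contradicts $\delta(\cW)=1$. Hence $r$ is invertible.

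The spaces $\C$ and $\C+\C x_i$ are closed. Right multiplication by an invertible element preserves the system of a subspace. By the proof of (ii), the three constructions stated after the proposition therefore give closed subspaces.

It remains to see that they do not depend on $x$. For inversion we only change the marked vectors. For sums and products we must identify the system $\cU+\cU'$ from two systems with $\delta=1$ and a marked common invertible element. Dividing by that element, we may assume that both are closed. By (ii), the sum is obtained by gluing along $\cU\cap\cU'$.

Let $\phi$ be an isomorphism between the systems of two closed subspaces with $\phi(1)=1$. The morphism $v\mapsto\phi(v)-v$ has a nonzero kernel, so its image has $\delta\le0$ and vanishes. Thus $\phi$ is the identity. Consequently $\cU\cap\cU'$ is the largest closed subspace of $\cU$ that is isomorphic, fixing $1$, to a closed subspace of $\cU'$, and the isomorphism is unique. This description uses only the abstract systems. Induction on $\sR$ completes the proof, since an inverse exists exactly when the marked vector is nonzero.
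\end{proof}

\section{Proof of Theorem~\ref{thm:var}}

\subsection{Adding one simple factor}

Let $\cW'\subset\cW$ be closed with simple quotient $\sigma$. Let $\Gamma$ be a normalized metric on $\cW$, with restriction $\Gamma'$ and quotient $\Gamma''$. We use one prime for objects attached to $\cW'$ and two for those attached to $\sigma$, and we take compatible bases. Define
\begin{align*}
D_i(y)&=\Lambda_y(S_i,T_i)-\Lambda_y(S_i',T_i')-\Lambda_y(S_i'',T_i''),\\
d_i(y)&=\log\det\big((e^yS_i+T_i)/E_i'\big)-\log\det(e^yS_i''+T_i'').
\end{align*}
By Lemma~\ref{lem:Lambda}(a),
\begin{equation}\label{eq:Dd}
|D_i(y)-d_i(y)|\le C,\qquad \int D_i\,\dd\nu_0=d_i(0),\qquad \Big|\int D_i\,\dd\nu_i-d_i(0)\Big|\le C,
\end{equation}
where $C$ does not depend on $\Gamma$ or $y$. Let $\phi_0:\cW/\cW'\to\cW$ be the $\Gamma$-orthogonal lift. By Pythagoras' theorem,
\begin{equation}\label{eq:d}
d_i(y)=\log\det\big(1+(e^yS_i''+T_i'')^{-1}\Delta_{i,y}\big),
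\end{equation}
where
\begin{equation}\label{eq:Delta}
\Delta_{i,y}(\bar e)=\min_{e\in\bar e}\big\{e^y|e-\phi_0p_i\bar e|_\Gamma^2+|x_ie-\phi_0q_i\bar e|_\Gamma^2\big\}.
\end{equation}
The minimum is over the lifts $e\in E_i(\cW)$ of $\bar e\in E_i''$. It is attained by a lift that depends linearly on $\bar e$.

\begin{lemma}\label{lem:split}
The energy of normalized metrics on a closed subspace is bounded below. In the situation above, $D_i\ge0$ and
\begin{equation}\label{eq:split}
\cX(\Gamma)=\cX(\Gamma')+\big(\cE_\sigma(\Gamma'')-\min\cE_\sigma\big)+\sum_i\int D_i\,\dd\nu_i .
\end{equation}
Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $D_i$ is non-decreasing if $\sigma=\sP_i$, and non-increasing if $\sigma=\sQ_i$.
\item If $\sigma$ is regular with $\varrho(\sigma)>1$, then there are $\eps_0,C>0$ such that $\cE_\sigma(\Gamma'')\le\min\cE_\sigma+\eps_0$ implies $C^{-1}d_i(0)\le\int D_i\,\dd\nu_i\le Cd_i(0)$.
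\end{enumerate}
\end{lemma}

\begin{proof}
If $Z$ is feasible in \eqref{eq:energy} for $(S_i,T_i)$, then $Z|_{E_i'}$ is feasible for $(S_i',T_i')$, and $Z/E_i'$ is feasible for $(S_i'',T_i'')$. So $D_i\ge0$. By definition,
\[
\cE(\Gamma)=\cE(\Gamma')+\cE_\sigma(\Gamma'')+\sum_i\int D_i\,\dd\nu_i .
\]
Induction along a composition series and Lemma~\ref{lem:simple}(a) show that $\cE$ is bounded below.

Given $\Gamma'$ and $\Gamma''$, declare a fixed complement of $\cW'$ to be orthogonal to it, with metric $\lambda\Gamma''$. Scale the basis of a fixed complement of $E_i'$ by $\lambda^{-1/2}$. As $\lambda\to\infty$, the pair $(S_i,T_i)$ converges in this basis to $(S_i'\oplus S_i'',T_i'\oplus T_i'')$. By continuity of $\Phi_i$, the integrals of the $D_i$ tend to zero. So the infima add, and \eqref{eq:split} follows.

Restricting a Hermitian form to a subspace of codimension $k$ lowers its number of positive eigenvalues by an amount between $0$ and $k$. By Lemma~\ref{lem:Lambda}(b), $D_i$ is therefore non-decreasing to the left of all exponents of $(S_i'',T_i'')$, and non-increasing to the right of them. The only exponent of $\sP_i$ is $+\infty$, and that of $\sQ_i$ is $-\infty$. This proves (a).

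For (b), apply both parts of Lemma~\ref{lem:simple}. If $\eps_0$ is small, the exponents of $(S_i'',T_i'')$ lie in a fixed interval $[y_-,y_+]\subset I_i$. Choose $\theta>0$ with $J=[y_--\theta,y_++\theta]\subset I_i$. Monotonicity gives $D_i(y)\le\theta^{-1}\int_JD_i(y')\,\dd y'$ for $y\notin J$. Both $\nu_i$ and $\nu_0$ have densities bounded above and below on $J$. Hence
\[
\int D_i\,\dd\nu_i\asymp\int_JD_i(y)\,\dd y\asymp\int D_i\,\dd\nu_0=d_i(0).\qedhere
\]
\end{proof}

\subsection{Integrating the minimizer}

Choose a basis $w$ of $\cW$ with $w_1=1$. For $H\ge0$ put
\[
F(H)=\tau\log(\hat w^*H\hat w),\qquad \psi(H)=\inf_{\Gamma>0}\{\Tr(H\Gamma)+\cE(\Gamma)\}.
\]
On $H>0$, the function $F$ is smooth with gradient $\Gamma_H$. The function $\psi$ is concave, and by Lemma~\ref{lem:sub} it has $\Gamma_H$ as a supergradient. Integrating along segments shows that $\psi-F$ is constant there. Both functions are decreasing limits along $H+\eta$ as $\eta\downarrow0$, so $\psi=F+\text{const}$ for all $H\ge0$.

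Since $\delta(\cW)=1$, we have $\cE(c\Gamma)=\cE(\Gamma)-\log c$. Optimizing over $c$ gives
\[
\psi(H)=1+\inf_{\Gamma\text{ normalized}}\{\log\Tr(H\Gamma)+\cE(\Gamma)\}.
\]
Let $H_0=\diag(1,0,\dots,0)$. Then $\psi(H_0)$ is finite by Lemma~\ref{lem:split}, and so is $F(H_0)=-\tau\log(w^*w)$. The Fuglede--Kadison determinant $\exp\tau\log|\cdot|$ is multiplicative on the algebra of affiliated operators with $\tau\log^+|\cdot|<\infty$ \cite{hs}. So for $H\ge H_0$,
\[
\tau\log(w^*Hw)=F(H)-F(H_0)=\psi(H)-\psi(H_0).
\]
Writing $r_j=\xi_jw$ and taking $H=H_0+\sum_j\xi_j^*\xi_j$ proves Theorem~\ref{thm:var}. \qed

\section{Proof of Theorem~\ref{thm:alg}}

Fix a run of Algorithm~\ref{alg:main}, and put $\cW_{-1}=0$. Let $(j_k,\cU_k)$ be the pair chosen at step $k$, and let $\sigma_k=\cU_k/\cW_{j_k}$. Simplicity gives $\cU_k\cap\cW_{k-1}=\cW_{j_k}$, so $\cW_k/\cW_{k-1}\cong\sigma_k$. The times $t_k$ are non-decreasing, because a candidate at step $k+1$ either was a candidate at step $k$ or has $j=k$.

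Build a basis $(w_\mu)$ of $\cW$ by starting with $1$ and, at step $k$, adding elements of $\cU_k$ that complete a basis of $\cW_k$. Put $t(\mu)=t_k$ for the elements added at step $k$, and time $0$ for the element $1$. For $0<\eps\le1$ define
\[
\Big\|\sum_\mu\xi_\mu w_\mu\Big\|_\eps=\max_\mu\ \eps^{-t(\mu)/2}|\xi_\mu| .
\]
For fixed $r\ne0$ we have $\|r\|_\eps^2\asymp\eps^{-a(r)}$. Below, constants do not depend on $\eps$ or on the metric.

\subsection{An algebraic inequality}

A \emph{trial map} from a simple system $\sigma=(V,E_i,p_i,q_i)$ to $\cW$ is a tuple $\phi$ of linear maps $\phi_0:V\to\cW$ and $\phi_i:E_i\to E_i(\cW)$. Its \emph{defect} is the tuple of $\cW$-valued maps
\[
\partial\phi=(\phi_i-\phi_0p_i,\ x_i\phi_i-\phi_0q_i)_{i\le n}.
\]
Norms of such maps are maxima over fixed bases of $V$ and the $E_i$. A \emph{section} of $\sigma_k$ is a trial map into $\cW_k$ which induces the identity of $\sigma_k$ modulo $\cW_{k-1}$. Its defect takes values in $\cW_{k-1}$.

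\begin{lemma}\label{lem:linear}
For every simple, non-critical $\sigma$ there is $C$ such that all trial maps satisfy
\[
\|\phi_0\|_\eps\le C\eps^{-\wt(\sigma)/2}\|\partial\phi\|_\eps .
\]
In particular, for $e\in E_i(\cW)$ we have $\|x_ie\|_\eps\le C\eps^{-a_i/2}\|e\|_\eps$ and $\|e\|_\eps\le C\eps^{-b_i/2}\|x_ie\|_\eps$.
\end{lemma}

\begin{proof}
Fix $k\ge0$, and let $j\in\{0,\dots,k\}$ be least with $t_j+\wt(\sigma)\ge t_k$. We claim that if $\partial\phi$ takes values in $\cW_{j-1}$, then $\phi_0$ takes values in $\cW_{k-1}$. Such a $\phi$ induces a morphism $\sigma\to\cW/\cW_{j-1}$. Its image has $\delta\le0$, with equality only if the morphism is zero or injective.

If $j=0$, the image is zero by Proposition~\ref{prop:closed}(i). If $j\ge1$, the target is balanced. So the image is zero, or it is $\cU/\cW_{j-1}\cong\sigma$ for a closed $\cU$. As $t_{j-1}+\wt(\sigma)<t_k$, the pair $(j-1,\cU)$ was not a candidate at step $k$. Hence $\cU\subset\cW_{k-1}$, which proves the claim.

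The trial maps form a finite-dimensional vector space. By the claim, each coordinate of $\phi_0$ along a basis element added at step $k$ is a fixed linear combination of the coordinates of $\partial\phi$ along elements added at steps $j$ or later. The latter have $t(\mu)\ge t_j\ge t_k-\wt(\sigma)$, and the inequality follows. For the last statement, take $\sigma=\sP_i$ with $(\phi_0,\phi_i)=(x_ie,e)$, and $\sigma=\sQ_i$ with $(\phi_0,\phi_i)=(e,e)$.
\end{proof}

\subsection{Small excess forces long vectors}

\begin{proposition}\label{prop:lower}
For each $K$ there is $C$ such that, for all small $\eps$, every normalized metric on $\cW_k$ with $\cX(\Gamma)\le K\eps$ satisfies $\|v\|_\eps\le C|v|_\Gamma$ for all $v\in\cW_k$.
\end{proposition}

\begin{proof}
We use induction on $k$; the case $k=0$ is clear. Apply Lemma~\ref{lem:split} to $\cW_{k-1}\subset\cW_k$. Each term of \eqref{eq:split} is at most $K\eps$. So the induction hypothesis applies to $\Gamma'$. By Lemma~\ref{lem:simple}(a), $\Gamma''$ is within a constant factor of $\lambda$ times the reference metric, for some $\lambda>0$. We claim that there is a section $\phi$ of $\sigma_k$ with
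\begin{equation}\label{eq:section}
|\phi_0|_\Gamma^2\le C\lambda,\qquad |\partial\phi|_\Gamma^2\le C\eps^{\wt(\sigma_k)}\lambda .
\end{equation}

\emph{Weight zero, or regular of weight one.} In the first case $d_i(0)\le C$ by \eqref{eq:Dd}. In the second, $d_i(0)\le C\eps$ by Lemma~\ref{lem:split}(b). Let $\phi_0$ be the orthogonal lift, and let $\phi_i$ be the minimizing lift in \eqref{eq:Delta} at $y=0$. Then \eqref{eq:d} gives \eqref{eq:section}.

\emph{$\sigma_k=\sP_i$ with $a_i>0$.} Let $Y=a_i\log(1/\eps)$. Then $\nu_i((Y,\infty))\asymp\eps$, and $D_i$ is non-negative and non-decreasing. So $D_i(Y)\le C$, and hence $d_i(Y)\le C$. By \eqref{eq:d} and \eqref{eq:Delta}, the basis vector $\bar e$ has a lift $e$ with $|e|_\Gamma^2\le C\eps^{a_i}\lambda$ and $|x_ie|_\Gamma^2\le C\lambda$. Define $\phi_i\bar e=e$ and $\phi_0q_i\bar e=x_ie$. This section has defect $(e,0)$.

\emph{$\sigma_k=\sQ_i$.} In the same way, $d_i(-Y)\le C$ for $Y=b_i\log(1/\eps)$. So there is a lift $e$ with $|e|_\Gamma^2\le C\lambda$ and $|x_ie|_\Gamma^2\le C\eps^{b_i}\lambda$. Define $\phi_i\bar e=\phi_0p_i\bar e=e$. This section has defect $(0,x_ie)$.

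This proves \eqref{eq:section}. The defect takes values in $\cW_{k-1}$. By Lemma~\ref{lem:linear} and the induction hypothesis,
\[
\|\phi_0\|_\eps\le C\eps^{-\wt(\sigma_k)/2}\|\partial\phi\|_\eps\le C\eps^{-\wt(\sigma_k)/2}|\partial\phi|_\Gamma\le C\sqrt\lambda .
\]
Now write $v\in\cW_k$ as $\phi_0\bar v+v'$ with $v'\in\cW_{k-1}$. The reference norm of $\bar v$ is at most $C\lambda^{-1/2}|v|_\Gamma$. So $\|\phi_0\bar v\|_\eps$, $|\phi_0\bar v|_\Gamma$ and $|v'|_\Gamma$ are all at most $C|v|_\Gamma$. Applying the induction hypothesis to $v'$ finishes the proof.
\end{proof}

\subsection{Metrics that attain the bound}

\begin{lemma}\label{lem:bounded}
If $\wt(\sigma_k)=0$, then $\cU_k$ is contained in $\cM\cW_{j_k}$, the span of the products $bv$ with $b\in\cM$ and $v\in\cW_{j_k}$.
\end{lemma}

\begin{proof}
This is clear if $\sigma_k=\sP_i$ with $x_i$ circular. Otherwise $\varrho(\sigma_k)<1$. Take a section $\phi$ into the system $\cU_k$. Its defect takes values in $\cW_{j_k}$, so
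\[
\phi_0\xi-\sum_ix_i\,\phi_0(A_i\xi)\in\cM\cW_{j_k}\qquad\text{for all }\xi\in V .
\]
It suffices to show that $1-Y$ has a bounded inverse, where $Y=\sum_iA_i^\top\otimes x_i$. Only circular $x_i$ occur in $Y$.

In the Fock space model, $x_i=\tau(h_i^2)^{1/2}(\ell_i+\tilde\ell_i^{\,*})$, where the $\ell_i$ and $\tilde\ell_i$ are isometries with mutually orthogonal ranges. Split $Y=Y_1+Y_2$ accordingly. Then $Y_2Y_1=0$, so $1-Y=(1-Y_2)(1-Y_1)$. Both $\|Y_1^l\|^2$ and $\|Y_2^l\|^2$ are at most
\[
\sum_{i_1,\dots,i_l}\tau(h_{i_1}^2)\cdots\tau(h_{i_l}^2)\,\|A_{i_1}\cdots A_{i_l}\|_{\mathrm{HS}}^2 .
\]
This decays geometrically in $l$, since $\varrho(\sigma_k)<1$. So both factors are invertible.
\end{proof}

\begin{proposition}\label{prop:upper}
For all small $\eps$ there is a normalized metric on $\cW_k$ with $\cX(\Gamma)\le C\eps$ and $|v|_\Gamma\le C\|v\|_\eps$ for all $v\in\cW_k$.
\end{proposition}

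\begin{proof}
The second condition is equivalent to $|w_\mu|_\Gamma^2\le C\eps^{-t(\mu)}$ for the basis elements of $\cW_k$. We use induction on $k$. Let $\Gamma'$ be such a metric on $\cW_{k-1}$, and put $j=j_k$.

\emph{Regular of weight one.} Fix a section $\phi$ into the system $\cU_k$ whose range is spanned by the new basis elements. Declare this range orthogonal to $\cW_{k-1}$, and give it $\eps^{-t_k}$ times a fixed minimizer of $\cE_{\sigma_k}$. The defect takes values in $\cW_j$, so $|\partial\phi|_\Gamma^2\le C\eps^{-t_j}$. By \eqref{eq:d} and \eqref{eq:Delta}, $d_i(0)\le C\eps^{t_k-t_j}=C\eps$. Lemma~\ref{lem:split}(b) and \eqref{eq:split} give $\cX(\Gamma)\le C\eps$.

\emph{$\sigma_k=\sP_i$ with $a_i>0$.} Here $\cU_k=\cW_j+\C x_iv$ for a fixed $v\in\cW_j$. Let $v'$ be the $\Gamma'$-orthogonal projection of $v$ onto $E_i(\cW_{k-1})$, and let $e=v-v'$. Declare $x_ie$ orthogonal to $\cW_{k-1}$, with squared length $\eps^{-t_k}$. Then $e$ is orthogonal to $E_i(\cW_{k-1})$ for both $S_i$ and $T_i$. By \eqref{eq:diag},
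\[
D_i(y)=(y-y_*)_+,\qquad e^{y_*}=\eps^{-t_k}/|e|_{\Gamma'}^2\ge c\,\eps^{-a_i},
\]
and $D_{i'}=0$ for $i'\neq i$. Lemma~\ref{lem:radial} gives $\int D_i\,\dd\nu_i\le C\eps$. So $\cX(\Gamma)\le C\eps$.

To bound the length of $x_iv=x_ie+x_iv'$, use in turn the induction hypothesis, Lemma~\ref{lem:linear} and Proposition~\ref{prop:lower}:
\[
|x_iv'|_{\Gamma'}\le C\|x_iv'\|_\eps\le C\eps^{-a_i/2}\|v'\|_\eps\le C\eps^{-a_i/2}|v'|_{\Gamma'}\le C\eps^{-a_i/2}|v|_{\Gamma'}\le C\eps^{-t_k/2}.
\]
The new basis element is a fixed combination of $x_iv$ and elements of $\cW_j$, so it obeys the required bound.

\emph{$\sigma_k=\sQ_i$.} Here $\cU_k=\cW_j+\C x_i^{-1}v$ with $v\in\cW_j$. Let $v'$ be the projection of $v$ onto $x_iE_i(\cW_{k-1})$. Declare $x_i^{-1}(v-v')$ orthogonal to $\cW_{k-1}$, with squared length $\eps^{-t_k}$. Then $D_i(y)=(y_*-y)_+$ with $e^{y_*}\le C\eps^{b_i}$. The rest of the argument is unchanged, using the left tail of $\nu_i$ and the last inequality of Lemma~\ref{lem:linear}.

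\emph{Weight zero.} Put $B_k=\sum_{w_\mu\in\cW_k}\eps^{t(\mu)}w_\mu^*w_\mu$. By Lemma~\ref{lem:bounded}, $B_k\le CB_{k-1}$. Theorem~\ref{thm:var} on $\cW_{k-1}$, tested at $\Gamma'$, gives
\[
\tau\log(1+\eps B_k)\le\tau\log(1+C\eps B_{k-1})\le C\eps .
\]
Theorem~\ref{thm:var} on $\cW_k$ now provides a normalized metric with
\[
\log\Big(1+\eps\sum_{w_\mu\in\cW_k}\eps^{t(\mu)}|w_\mu|_\Gamma^2\Big)+\cX(\Gamma)\le C\eps .
\]
Both terms are non-negative, so this metric has the two required properties.
\end{proof}

\subsection{From metrics to tails}

Let $r\in\cW$ and $a=a(r)$. If $a=0$, then all steps up to the one that reaches $r$ have weight zero. By Lemma~\ref{lem:bounded} and induction, $r$ is bounded.

Suppose that $a>0$. By Theorem~\ref{thm:var},
\[
\tau\log(1+\eps^{1+a}r^*r)=\inf_\Gamma\big\{\log(1+\eps^{1+a}|r|_\Gamma^2)+\cX(\Gamma)\big\}.
\]
Proposition~\ref{prop:upper} bounds this by $C\eps$. By Proposition~\ref{prop:lower}, every normalized $\Gamma$ has either $\cX(\Gamma)>\eps$ or $|r|_\Gamma^2\ge c\eps^{-a}$. So the infimum is at least $c\eps$. With $\beta=1/(1+a)\in(0,1)$, we have shown that
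\[
\int_0^\infty\frac{\kappa}{1+\kappa s}\,\bar F_r(\sqrt s)\,\dd s=\tau\log(1+\kappa r^*r)\asymp\kappa^\beta,\qquad\kappa\to0 .
\]
Taking $\kappa=1/s$ and using monotonicity gives $\bar F_r(\sqrt s)\le Cs^{-\beta}$ for large $s$, and hence for all $s>0$. So for $0<\theta<1$, the ranges $s<\theta/\kappa$ and $s>1/(\theta\kappa)$ contribute at most $C(\theta^{1-\beta}+\theta^\beta)\kappa^\beta$ to the integral. Fix $\theta$ so small that this is less than half of the lower bound. The remaining range contributes at most $\bar F_r(\sqrt{\theta/\kappa})\log(1+1/\theta)$. Hence $\bar F_r(\sqrt s)\ge cs^{-\beta}$ for large $s$, and $r$ has type $a$. \qed

\section{Operations in the Free Tail Algebra}

\subsection{Proof of Theorem~\ref{thm:main}}

For heavy inputs no system is critical, and every weight is one of the positive numbers $1,a_i,b_i$. So Theorem~\ref{thm:alg} applies, and $a(r)=0$ only for scalars. By Proposition~\ref{prop:closed}(iii), the input to the algorithm depends only on $\sR$ and the types. It remains to verify Table~\ref{tab:rules}. Since $a(r)$ is the type of $r$, we may use any closed subspace containing $r$ and any run of the algorithm.

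\paragraph{Scalars and addition.}
For each $t\ge0$, the set $\{v\in\cW:a(v)\le t\}$ is a linear subspace containing $1$. Both rules follow.

\paragraph{Multiplication.}
Let $r\in\cW$ and $0\ne r'\in\cW'$, and run the algorithm on $\cW$. We show by induction that every element of $\cW_kr'$ has type at most $t_k+a(r')$. This is clear for $k=0$. Take a section of $\sigma_k$ into $\cU_k$ and multiply it on the right by $r'$. The result is a trial map into the closed subspace $\cW r'+\cW'$, with defect in $\cW_{j_k}r'$. Apply Lemma~\ref{lem:linear} in that subspace and let $\eps\to0$. The range of the trial map then consists of elements of type at most $\wt(\sigma_k)+t_{j_k}+a(r')=t_k+a(r')$. Together with $\cW_{k-1}r'$, it spans $\cW_kr'$.

\paragraph{Words.}
Consider a finite subtree, containing $1$, of the Cayley graph of the free group, with edges $w\to x_iw$. Suppose that its $m$ words are linearly independent in $\tM$. Its $m-1$ edges give independent elements of the spaces $E_i$. By Proposition~\ref{prop:closed}(i), the span of the words is closed, and the edges span the $E_i$. So a neighbouring word outside the subtree is not in the span. By induction, all reduced words are independent, and all such spans are closed with factors of the form $\sP_i$ and $\sQ_i$.

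Run the algorithm on such a span. Every candidate has the form $\cW_j+\C x_i^{\pm1}v$ with $v\in\cW_j$. If the spaces chosen so far are spanned by words, we may replace $v$ by one of its words without increasing the time. The run is then Dijkstra's algorithm on the tree, so each word enters at its weighted length.

\paragraph{Reciprocal.}
We first show that a space $\cU$ of polynomials with $\delta(\cU)=1$ lies in the left ideal generated by a nonzero element $u\in\cU$ of least degree. Filter $\cU$ and the $E_i(\cU)$ by degree. The map $(e_i)_i\mapsto\sum_ix_ie_i$ is injective on the associated graded spaces, because the terms begin with different letters. Its cokernel has dimension $\delta(\cU)=1$, and it misses the lowest degree of $\cU$. So that degree has dimension one, and the map is onto in all higher degrees. Induction on the degree gives the claim.

Now let $f$ be irreducible, and let $\cW$ be the smallest closed subspace containing it. By the preceding paragraph on words, $\cW$ consists of polynomials of degree at most $\deg f$. Suppose that $f\in\cU\subset\cW$ and $\delta(\cU)=1$. Then $f=f'u$, so either $u$ or $f'$ is constant. In the first case $\cU$ is closed, so $\cU=\cW$. In the second, $\cU=\C f$. Hence $\cW f^{-1}/\C$ is simple, and $a(f^{-1})$ is its weight.

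This system is regular unless $\dim\cW=2$. In that case $\cW=\C+\C x_i$ and $f=\alpha+\beta x_i$ with $\beta\ne0$. The system is then regular exactly when $\alpha\neq0$.

\paragraph{One variable.}
Let $\cW$ consist of the functions in $\C(x_i)$ whose pole orders on $\C\cup\{\infty\}$ are at most those of $r$. It has the form $f^{-1}\C[x_i]_{\le d}$, so it is closed. By the degree argument above, the subspaces of $\C[x_i]$ with $\delta=1$ are the spaces $u\,\C[x_i]_{\le d'}$. So the closed subspaces of $\cW$ are obtained by lowering the allowed pole orders. Raising the order at $z$ by one has quotient $\sP_i$ if $z=\infty$, quotient $\sQ_i$ if $z=0$, and a regular quotient otherwise. A pole of order $m$ therefore enters at time $ma_i$, $mb_i$ or $m$, respectively. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
The tuple $\lambda x$ is admissible. By Proposition~\ref{prop:closed}(iii), we may use the same abstract system for every $\lambda$. It has finitely many composition factors. Passing from $x$ to $\lambda x$ multiplies each finite $\varrho$ by $\lambda^2$, so each factor is critical for at most one $\lambda$. For all other $\lambda$, Theorem~\ref{thm:alg} applies, with weights in $\{0,1\}$. If $\sR$ is homogeneous, then $\sR(x)$ is a nonzero scalar multiple of $\sR(\lambda x)$ and has the same type.
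\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edge}]
The values of rational expressions form a division algebra, by Proposition~\ref{prop:closed}(iii). By Gaussian elimination, the entries $r_{kl}$ of the $m\times m$ matrix $B^{-1}$ belong to it. In the circular case they are homogeneous of degree $-1$, since rational identities at $x$ also hold at $\lambda x$. So they have types, by Theorem~\ref{thm:main} or Corollary~\ref{cor:gauss}. The usual inequalities for singular values of compressions and sums give
\[
\max_{k,l}\bar F_{r_{kl}}(u)\le(\Tr\otimes\tau)\big(1_{(u,\infty)}(|B^{-1}|)\big)\le\sum_{k,l}\bar F_{r_{kl}}(u/m^2).
\]
The singular values of $B^{-1}$ are the reciprocals of those of $B$, and the result follows.
\end{proof}

\end{document}
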